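# A Short Proof of the Quadratic Bound for the Maximum Entropy Relaxation Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of minimizing the relative entropy to a positive prior on $n$ points, with multiplicities, under a max-norm constraint around an observed distribution. Dubiner and Singer showed that the relaxation path is described by a piecewise linear function with at most $n^2$ segments. We derive their theorem from one observation: the capping function is concave on each side of $-1$. This assigns a distinct pair of coordinates to every interval on which a constraint is strictly active. Piecewise linearity and the bound then follow together, with no induction, counting of polygons, or reflection of the path. With further work, the same assignment gives the bound $(n-1)^2+1$, which is attained for every $n$ when arbitrary positive integer multiplicities are allowed.

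## 1 Introduction

Maximum entropy models have long been used in language processing (Berger et al., 1996). Their equality constraints are often relaxed to accommodate noisy data, and Dudík, Phillips, and Schapire (2007) give a general account of such relaxations. For max-norm constraints, Dubiner and Singer (2011) encoded the solutions for all tolerances $1/\nu$ in one scalar function $\mu(\nu)$. Their main result, Theorem 4.2 of that paper, states that this function has at most $n^2$ linear segments.

The only proof we know of is theirs, which also appears in the extended paper of Dubiner, Gavish, and Singer (2013). It first establishes piecewise linearity. It then shows by induction that the $2n$ constraint lines cut the plane into at most $2n^2+1$ polygons, each carrying at most one segment. Finally, it discards two polygons and halves the count by reflecting the path to negative $\nu$.

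In this paper we restrict the equation of the path to one constraint line at a time. The count then reduces to a fact about one variable: a concave function that vanishes at both ends of an interval cannot be negative inside it. The argument does not presuppose piecewise linearity, and it needs no general position assumption. Concavity and charging to crossings are familiar tools for levels in line arrangements (Agarwal et al., 1998), although we use no result from that literature.

We state the problem in Sec. 2. In Sec. 3 we recall the reformulation of Dubiner and Singer, with proofs to keep the paper self-contained. The new proof is Sec. 4. The remaining sections are by-products and are not needed for it: Sec. 5 recovers the known linear bound for a uniform prior, and Sec. 6 determines the worst case over all multiplicities.

## 2 Notations and Problem Setting

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors and calligraphic letters for sums. The data are multiplicities $m_j>0$, a prior $u_j>0$, and an observed distribution $q_j\ge0$, for $j\in[n]$, with $\sum_j m_ju_j=\sum_j m_jq_j=1$. Coordinates of multiplicity zero contribute nothing and are omitted. For $\nu>0$ the relaxed maximum entropy problem is

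$$
\min_{\mathbf p\ge 0}\ \sum_{j=1}^n m_jp_j\log\frac{p_j}{u_j}
\quad\text{such that}\quad
\sum_{j=1}^n m_jp_j=1,\qquad \|\mathbf p-\mathbf q\|_\infty\le\frac1\nu . \tag{1}
$$

A *segment* of a piecewise linear function is a maximal interval on which it is affine. Consecutive segments meet at a *change point*.

## 3 Problem Reformulation

Let $F(x)=\max\{-1,\min\{1,x\}\}$ be the capping function, and put

$$
x_j=u_j\mu-q_j\nu,\qquad G(\nu,\mu)=\sum_{j=1}^n m_jF(x_j). \tag{2}
$$

For fixed $\nu\ge0$, the function $G(\nu,\cdot)$ is continuous, nondecreasing, and takes both signs. It therefore has a zero, which we call a *root* at $\nu$. At $\nu=0$ the only root is $0$. For $\nu>0$ every root satisfies $0<\mu\le\nu\max_j q_j/u_j$.

Any root at $\nu>0$ gives the solution of (1) through

$$
p_j=q_j+F(x_j)/\nu . \tag{3}
$$

Indeed, let $c=\mu/\nu$. Then $p_j$ is the point of $[q_j-1/\nu,\,q_j+1/\nu]$ nearest to $cu_j$. It is positive, and among the nonnegative points of that interval it uniquely minimizes $h_j(t)=t\log\frac{t}{cu_j}-t$. The equation $G=0$ makes $\mathbf p$ feasible. On the feasible set, $\sum_j m_jh_j$ differs from the objective by a constant, so $\mathbf p$ is the unique optimum.

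Let $\nu_\infty$ be the least $\nu$ that has a root with $|x_j|\ge1$ for all $j$, that is, with every constraint tight. If such a $\nu$ exists, the minimum is attained and positive, by continuity and the bound on the roots. Otherwise let $\nu_\infty=\infty$.

Suppose some $\nu$ has two roots. Each term of $G$ is nondecreasing in $\mu$, so each is constant between the two roots. Hence all $|x_j|>1$ at their midpoint. These inequalities, and with them $G=0$, persist when $\nu$ decreases slightly, so $\nu>\nu_\infty$. We have shown the following.

**Lemma 3.1** *For $0\le\nu\le\nu_\infty$ there is a unique root $\mu(\nu)$, and $G(\nu,\mu)$ has the sign of $\mu-\mu(\nu)$.*

If $\nu_\infty$ is finite, we follow Dubiner and Singer and continue the path by the ray $\mu(\nu)=\mu(\nu_\infty)\,\nu/\nu_\infty$. No $F(x_j)$ changes along this ray, so it consists of roots.

## 4 The function $\mu(\nu)$

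Let $\ell_{+k}$ and $\ell_{-k}$ be the lines $x_k=1$ and $x_k=-1$ in the $(\nu,\mu)$ plane. We restrict $G$ to them by defining, for $\nu\ge0$,

$$
g_{\pm k}(\nu)=\pm\, G\Big(\nu,\ \frac{q_k\nu\pm1}{u_k}\Big). \tag{4}
$$

These functions are continuous, bounded, and positive at $0$. By Lemma 3.1, for $\nu\le\nu_\infty$,

$$
g_{\pm k}(\nu)<0\quad\Longleftrightarrow\quad \pm x_k>1\ \text{ at the point }(\nu,\mu(\nu)). \tag{5}
$$

We therefore call a maximal interval on which $g_{\pm k}<0$ an *excursion* of $\ell_{\pm k}$. Lines with different labels are counted separately even if they coincide.

**Lemma 4.1** *There are at most $\binom n2$ excursions in total.*

**Proof** On an excursion of $\ell_{+k}$, the function $g_{+k}=\sum_j m_jF(x_j)$ is negative and bounded, and it vanishes at each finite endpoint. It is therefore not concave there. (On a half-line, concavity would drive it to $-\infty$.) But each $x_j$ is affine along $\ell_{+k}$, and $F$ is concave on each side of $-1$. So some $x_j$ takes the value $-1$, which means that $\ell_{+k}$ meets some $\ell_{-j}$ during the excursion. The same argument applied to $g_{-j}=\sum_k m_kF(-x_k)$ shows that $\ell_{-j}$ meets some $\ell_{+k}$ during each of its excursions. Assign to every excursion one such ordered pair $(k,j)$.

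At a common point of $\ell_{+k}$ and $\ell_{-j}$ we have

$$
(u_kq_j-u_jq_k)\,\nu=u_j+u_k . \tag{6}
$$

Thus the point is unique. Since $\nu>0$, only pairs with $u_kq_j>u_jq_k$ are assigned, and there are at most $\binom n2$ of them. No pair is assigned twice, because an excursion of $\ell_{+k}$ needs $G<0$ at the common point, while an excursion of $\ell_{-j}$ needs $G>0$. ∎

**Theorem 4.2** *The function $\mu(\nu)$ is continuous and piecewise linear on $\mathbb R_+$, with at most $n^2$ segments.*

**Proof** The endpoints of the excursions cut $(0,\nu_\infty)$ into at most $n^2-n+1$ open intervals. By (5), on each interval the sets $J_\pm=\{j:\pm x_j>1\}$ and $J_0=\{j:|x_j|\le1\}$ are constant along the path. The equation $G=0$ then reads

$$
\mu\,\mathcal U-\nu\mathcal Q+\mathcal M=0, \tag{7}
$$

where

$$
\mathcal U=\sum_{j\in J_0}m_ju_j,\qquad \mathcal Q=\sum_{j\in J_0}m_jq_j,\qquad \mathcal M=\sum_{j\in J_+}m_j-\sum_{j\in J_-}m_j .
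$$

Since $\nu<\nu_\infty$, the set $J_0$ is nonempty, so $\mathcal U>0$ and $\mu$ is affine on the interval. The same formula holds at its finite endpoints, because $G$ is continuous and the root is unique.

If $\nu_\infty$ is finite, the final ray adds at most one segment. This requires $n\ge2$, since for $n=1$ every root has $x_1=0$, and then $n^2-n+2\le n^2$. ∎

## 5 Uniform Prior

Dubiner and Singer derived a linear bound for the uniform prior from their tracking algorithm. It can also be read from (4). When all $u_j$ are equal,

$$
g_{\pm k}(\nu)=\sum_{j=1}^n m_jF\big(1\pm\nu(q_k-q_j)\big).
$$

Every term is nonincreasing for $\nu\ge0$, so no excursion ever ends. By (5), each index has at most one excursion starting before $\nu_\infty$. Some index has none, since otherwise every constraint would be tight before $\nu_\infty$. The proof of Theorem 4.2 therefore uses at most $n$ intervals and possibly the final ray, which gives the following.

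**Theorem 5.1 (Dubiner and Singer, 2011)** *For a uniform prior, $\mu(\nu)$ has at most $n+1$ segments.*

## 6 Number of line segments in the worst case

The proof of Theorem 4.2 allows two endpoints for every excursion. Accounting for the excursions that do not end before $\nu_\infty$ gives a better bound.

**Theorem 6.1** *The function $\mu(\nu)$ has at most $(n-1)^2+1$ segments on $\mathbb R_+$.*

**Proof** Let $N$ be the number of excursion endpoints in $(0,\nu_\infty)$.

Suppose first that $\nu_\infty=\infty$, and let $z$ be the number of indices with no unbounded excursion. There are finitely many excursions, so each such index $j$ has $|x_j|\le1$ on the path for all large $\nu$. Hence $q_j/u_j=\lim_{\nu\to\infty}\mu(\nu)/\nu$. By (6), no pair of these indices is assigned in Lemma 4.1. Each of the other $n-z$ indices has an excursion with only one endpoint. Thus

$$
N\le 2\binom n2-2\binom z2-(n-z)=(n-1)^2-(z-1)^2,
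$$

and there are at most $N+1$ segments.

Now suppose that $\nu_\infty<\infty$. At the point $P=(\nu_\infty,\mu(\nu_\infty))$, let $a$ indices have $x_j=1$ and let $b$ indices have $x_j=-1$. Both $a$ and $b$ are positive. Otherwise a small change of $\mu$ in one direction would preserve every $F(x_j)$, contradicting Lemma 3.1. The $ab$ corresponding pairs of lines meet at $P$, where $G=0$, so these pairs are not assigned. By (5), each of the other $n-a-b$ indices has an excursion containing $\nu_\infty$. Thus

$$
N\le2\binom n2-2ab-(n-a-b)\le n^2-2n,
$$

and there are at most $N+2$ segments, including the final ray. ∎

Dubiner, Gavish, and Singer (2013) give a three dimensional example in which an active constraint is later released, and they point to this behavior as the source of quadratic complexity. The construction below makes it happen as often as possible. Placing each new coordinate on its own scale is in the spirit of the worst case Lasso instance of Mairal and Yu (2012).

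**Theorem 6.2** *For every $n$ there is an instance with positive integer multiplicities for which $\mu(\nu)$ has exactly $(n-1)^2+1$ segments.*

**Proof** The case $n=1$ is trivial, so let $n\ge2$. We may ignore the normalization of $\mathbf u$ and $\mathbf q$, since restoring it only rescales the two axes. For large $T$ take

$$
u_j=T^j,\qquad q_j=T^j-(-1)^jT^{-2j},\qquad m_1=3^{n-1},\qquad m_j=4\cdot3^{n-j}\quad(j\ge2).
$$

The ratios $q_j/u_j$ are positive and distinct. For $l\ge1$ and $k\ge2$,

$$
\mathcal S_l=\sum_{j\le l}(-1)^jm_j=(-1)^l3^{n-l},\qquad
\mathcal R_k=\sum_{j\ge k}m_j=6\cdot3^{n-k}-2 .
$$

Hence $|\mathcal S_l|>\mathcal R_k$ for $l\le k-2$, while $|\mathcal S_{k-1}|<\mathcal R_k$.

*Bounded excursions.* Let $\nu_l=T^{2l+1}$ with $1\le l<k$. At the point of $\ell_{\pm k}$ with $\nu=\nu_l$,

$$
x_j=T^{j-k}\big(\pm1+O(1/T)\big)+(-1)^jT^{2(l-j)+1}.
$$

As $T\to\infty$, the value $F(x_j)$ tends to $(-1)^j$ for $j\le l$, to $0$ for $l<j<k$, and to $\pm1$ for $j\ge k$. Therefore $g_{\pm k}(\nu_l)\to\mathcal R_k\pm\mathcal S_l$.

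Fix $T$ so large that all these values have the signs of their limits. At $\nu_1,\dots,\nu_{k-2}$ the functions $g_{+k}$ and $g_{-k}$ have opposite signs, which alternate with $l$. At $\nu_{k-1}$ both are positive. So index $k$ has at least $k-2$ bounded excursions, and there are at least $\binom{n-1}2$ in total.

*Removing coincidences.* Perturb $\mathbf m$ to a nearby positive rational vector that preserves these signs and satisfies:

1. No sum $\sum_j\pm m_j$ vanishes.
2. $G\ne0$ at every intersection of two of the $2n$ lines.
3. $\sum_{j\in I}m_j(u_kq_j-u_jq_k)\ne0$ for all nonempty $I\subset[n]$ and $k\notin I$.

This is possible because the conditions exclude finitely many hyperplanes. Clearing denominators makes $\mathbf m$ integral without changing the roots.

By the first condition, $\nu_\infty=\infty$. Since the ratios are distinct, we have $z\le1$ in the proof of Theorem 6.1, so there are at least $n-1$ unbounded excursions. Counted with repetition, the excursions have at least $2\binom{n-1}2+n-1=(n-1)^2$ endpoints.

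*The endpoints are distinct change points.* At an endpoint of an excursion of $\ell_{\pm k}$, the path lies on that line and, by the second condition, on no other. The set $I$ of indices with $|x_j|<1$ at this point is nonempty because $\nu_\infty=\infty$. Just inside the excursion, $J_0=I$. Just outside it, $J_0$ is $I$ or $I\cup\{k\}$. In the first case (7) would be the same on both sides, making $\pm x_k$ an affine function with a strict local minimum, which is impossible. So $J_0=I\cup\{k\}$ just outside. It follows that no other excursion shares this endpoint, and by the third condition the slope $\mathcal Q/\mathcal U$ changes there.

The path thus has at least $(n-1)^2$ change points, and Theorem 6.1 gives equality. ∎

For comparison, the worst case is $(3^n+1)/2$ segments for the Lasso with $n$ variables (Mairal and Yu, 2012), and it is of order $n^2$ for the weighted one dimensional fused Lasso (Bento et al., 2018).

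## 7 Conclusions

We proved the quadratic bound by assigning to each excursion its own pair of coordinates, using the single convex corner of the capping function. The same assignment leads to the exact worst case, $(n-1)^2+1$ segments, over all multiplicities. Our extremal instances have multiplicities of exponentially different sizes. The upper bounds also hold when all $m_j=1$, but we have not determined the worst case under that restriction.
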